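# How rare are local minmax points? Exact asymptotics for the inertia conditions and a three-to-one threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods for nonconvex-nonconcave minmax optimization recognize a solution through two inertia conditions, one on the full Hessian and one on the maximizer's block. We determine how likely a random Hessian is to satisfy both. We first fix the eigenvalues and show that, for a uniformly random orientation, the probability equals an explicit product up to a factor $2^N$, where $N$ is the number of variables. We then prove that for Gaussian Hessians the probability is $\exp(-(\theta+o(1))N^2)$, with $\theta$ in closed form for every ratio of dimensions and every scalar shift. This extends the Dean–Majumdar law from minimization to minmax optimization, and reveals a phase transition. If the ratio of maximizing to minimizing variables tends to a limit above three, a centered Gaussian Hessian that is concave for the maximizer is a local minmax with probability tending to one. Below three, this conditional probability is exponentially small in $N^2$. We give two consequences. Above the threshold, almost every attractor of a modified Newton method without an instability safeguard is spurious. In the standard isotropic Gaussian landscape, the nearest local minimum is at polynomial distance, whereas the nearest local minmax is at exponential distance, with an exponent that we identify.

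## 1 Introduction

A minmax problem $\min_x\max_y f(x,y)$ models a decision $x\in\mathbb R^p$ taken against an adversary who responds with $y\in\mathbb R^q$. Without convexity and concavity, the usual target is a local minmax point in the sense of [1]. Consider an equilibrium point, meaning a point with zero gradient, and suppose that its Hessian $H$ and the block $H_{yy}$ are invertible. It is then a local minmax if and only if
$$
\operatorname{inertia}(H_{yy})=(0,q,0)\quad\text{and}\quad \operatorname{inertia}(H)=(p,q,0). \tag{1}
$$
Equivalently, $H_{yy}\prec0$ and $H_{xx}-H_{xy}H_{yy}^{-1}H_{yx}\succ0$ [1, 2].

Chinchilla, Yang and Hespanha [2] built Newton and interior-point methods around (1). They observed that one kind of equilibrium needs special treatment: the full Hessian has the correct inertia, but the block $H_{yy}$ does not. Their algorithm has a dedicated step to repel these points, and they show by examples that the step can change the outcome. This suggests a quantitative question. Among Hessians that satisfy one of the conditions in (1), how many satisfy the other?

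**Our main contribution** is to answer this question in both directions. In Section 2 we assume that the full inertia is correct, and show that the probability of the block condition is essentially a product over pairs of eigenvalues of opposite signs. In Section 3 we use this product to find the exact exponential rate of (1) for Gaussian Hessians. The rate shows that the block condition typically implies the full one when $q/p$ is asymptotically above three, and almost never does when it is below three.

Section 4 returns to algorithms. We show that above this threshold, omitting the dedicated step of [2] makes almost all attractors spurious. We also show that in an isotropic Gaussian landscape with $p=q$, the nearest local minmax is at distance about $e^{0.0639N}$.

**Notation:** We write $N=p+q$. The inertia of a symmetric matrix lists its numbers of positive, negative and zero eigenvalues. The set of symmetric matrices satisfying (1) is $\mathcal M$. Matrix norms are spectral norms, and $\Delta(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|$. In asymptotic statements $N\to\infty$, $p/N\to\alpha\in(0,1)$, and $\beta=1-\alpha$.

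### 1.1 Literature Review

Many methods are designed to converge only to local minmax points; see [2–5] and their references. Such points need not exist [1], and even stationary points of minmax problems can require exponentially many queries [6]. These are worst-case results, and they do not describe typical functions.

For minimization, the typical behavior is well understood. Dean and Majumdar [7] showed that a matrix from the Gaussian orthogonal ensemble (GOE) is positive definite with probability $\exp(-(\frac14\log3+o(1))N^2)$. The large deviation principle behind their computation is that of Ben Arous and Guionnet [8]. The rate for any prescribed inertia of the full matrix was found in [9]. In isotropic Gaussian fields the Hessian also has a random scalar shift, so that each inertia accounts for a fraction at least $e^{-O(N)}$ of the expected number of critical points [10–12]. These works treat either condition in (1) separately.

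For games, the closest work is [13], which counts critical points of two coupled spin glasses according to the indices of the two diagonal blocks of the Hessian. The Schur complement does not enter that classification. To our knowledge, neither the joint rate for (1) nor the threshold has been determined before.

Our tools are classical. We use the Dixon–Anderson integral [14, Chapter 4] and Gordon's comparison inequality [15]. The variational problem that arises is of Angelesco type [16], and we solve it on a three-sheeted Riemann surface of the kind used in [17]. For complex Hermitian matrices, signs of principal minors can be studied through determinantal formulas [18], which are not available in our real setting.

## 2 Hessians with a given spectrum

Fix $a_1,\dots,a_p>0$ and $b_1,\dots,b_q>0$, and let $H=O\operatorname{diag}(a,-b)O^\top$, where $O$ is uniformly distributed on the orthogonal group. The second condition in (1) always holds. Define
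$$
\Pi(a,b)=\mathbb P(H\in\mathcal M),\qquad \Phi(a,b)=\prod_{i=1}^p\prod_{j=1}^q\sqrt{\frac{b_j}{a_i+b_j}} .
$$

**Example 1.** If $p=q=1$, then $H_{yy}=a\sin^2\phi-b\cos^2\phi$ for a uniform angle $\phi$. Hence $\Pi=\frac2\pi\arcsin\Phi$, and $\Pi/\Phi$ takes every value between $2/\pi$ and $1$.

The same comparison holds in every dimension.

**Theorem 1 (Product bounds for the probability of a local minmax).** *For all positive $a$ and $b$,*
$$
\kappa_{p,q}\,\Phi(a,b)\le\Pi(a,b)\le\Phi(a,b),\qquad 
\kappa_{p,q}:=\frac{\Gamma(\frac{p+1}2)\Gamma(\frac{q+1}2)}{\Gamma(\frac12)\Gamma(\frac{N+1}2)}\ge2^{-N}.
$$

The theorem shows that the equilibria singled out in [2] are the typical ones among those with the correct full inertia. If the condition number of $H$ is at most $c$, then at most a fraction $(1+1/c)^{-pq/2}$ of the orientations give a local minmax. For $p=q=10$ and eigenvalues $\pm1$, this fraction is at most $2^{-50}$.

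*Proof of Theorem 1.* We use two facts from [14, Chapter 4]. First, for $\lambda_1>\dots>\lambda_n$ and $\gamma_1,\dots,\gamma_n>0$,
$$
\int\Delta(\hat\lambda)\prod_{i=1}^{n-1}\prod_{l=1}^n|\hat\lambda_i-\lambda_l|^{\gamma_l-1}d\hat\lambda
=\frac{\prod_l\Gamma(\gamma_l)}{\Gamma(\sum_l\gamma_l)}\prod_{i<l}(\lambda_i-\lambda_l)^{\gamma_i+\gamma_l-1}, \tag{2}
$$
where the integral is over the interlacing region $\lambda_1>\hat\lambda_1>\lambda_2>\dots>\lambda_n$. Second, delete the first row and column of a uniformly rotated matrix with distinct eigenvalues $\lambda_1,\dots,\lambda_N$. The resulting matrix is orthogonally invariant, and its eigenvalues have, on the interlacing region, the density
$$
\frac{\Gamma(N/2)}{\Gamma(1/2)^N}\,\Delta(\hat\lambda)\prod_{i,l}|\hat\lambda_i-\lambda_l|^{-1/2}. \tag{3}
$$

We use induction on $p$. For $p=0$, we have $\Pi=\Phi=\kappa_{0,q}=1$. Let $p\ge1$. Since $H_{yy}$ is almost surely invertible, $\Pi$ is continuous, so we may assume that the eigenvalues are distinct.

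If $H_{yy}\prec0$, the smaller matrix has at least $q$ negative eigenvalues. Its spectrum is then $(\hat a,-\hat b)$, where the $p-1$ numbers $\hat a_i$ interlace $a$, and $b_1>\hat b_1>\dots>b_q>\hat b_q>0$. Thus $\Pi(a,b)$ is the integral of $\Pi(\hat a,\hat b)$ against (3) over this region. Let $T$ be the same integral with integrand $\Phi(\hat a,\hat b)/\Phi(a,b)$. It suffices to prove that $\kappa_{p,q}/\kappa_{p-1,q}\le T\le1$.

Put $F(u)=\prod_i(u+\hat a_i)/\prod_i(u+a_i)$. Collecting factors gives
$$
T=\frac{\Gamma(N/2)}{\Gamma(1/2)^N}\int
\frac{\Delta(\hat a)}{\prod_{i,l}|\hat a_i-a_l|^{1/2}}\,
\frac{\Delta(\hat b)}{\prod_{j,l}|\hat b_j-b_l|^{1/2}}\,
\prod_{j}\left[\frac{\hat b_j^{(p-1)/2}}{b_j^{p/2}}\sqrt{\frac{F(\hat b_j)}{F(b_j)}}\right]d\hat a\,d\hat b .
$$
By interlacing, $F(u)=\sum_i c_i/(u+a_i)$ with all $c_i>0$. Hence $F(u)$ decreases and $uF(u)$ increases for $u>0$, which gives
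$$
1\le F(\hat b_j)/F(b_j)\le b_j/\hat b_j .
$$
Each bracket is therefore bounded by $\hat b_j^{\gamma-1}/b_j^{\gamma-1/2}$, from below with $\gamma=(p+1)/2$ and from above with $\gamma=p/2$. After either replacement the integrals in $\hat a$ and $\hat b$ separate. We evaluate both by (2), giving the node $0$ the exponent $\gamma$ in the second. The result is
$$
\frac{\Gamma(N/2)\,\Gamma(\gamma)}{\Gamma(p/2)\,\Gamma(\gamma+q/2)} .
$$
This equals $1$ for $\gamma=p/2$, and $\kappa_{p,q}/\kappa_{p-1,q}$ for $\gamma=(p+1)/2$, completing the induction.

Finally, the latter ratio is $\mathbb E\sqrt X$ for $X\sim\mathrm{Beta}(p/2,q/2)$, so it is at least $\mathbb EX=p/N$. Hence $\kappa_{p,q}\ge\binom Np^{-1}\ge2^{-N}$. ∎

**Remark 1 (Constrained minmax).** Assume linear independence of the active constraints and strict complementarity, as in [2, Proposition 3]. By the inertia formula for KKT matrices [19, Theorem 16.3], the conditions of that proposition reduce to (1) for the Hessian of the Lagrangian on the tangent space of the active constraints. The maximizer's subspace consists of the tangent vectors with zero $x$ component. Theorems 1 and 2 apply when this reduced Hessian has the stated law, with $p$ and $q$ the players' remaining degrees of freedom.

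## 3 Gaussian Hessians

Let $W$ be an $N\times N$ GOE matrix, with density proportional to $\exp(-\frac N4\operatorname{tr}W^2)$. For $\tau\in\mathbb R$, let
$$
H=W-\tau I .
$$
The centered model is $\tau=0$. Other values will be needed for random landscapes.

### 3.1 Maximization

We first recall what is known about the block condition alone. For $\tau<2\sqrt\beta$, there are unique $t_0>s_0>0$ with $t_0^2-s_0^2=\beta$ and $\tau=2t_0-4s_0$. Define
$$
\theta_y(\tau)=\frac{\beta^2}2\operatorname{artanh}\frac{s_0}{t_0}-\frac\tau4\,s_0(t_0-s_0)(t_0+3s_0).
$$
For $\tau\ge2\sqrt\beta$, set $s_0=0$ and $\theta_y=0$. In both cases,
$$
\theta_y'(\tau)=-2s_0^3-\tau s_0^2. \tag{4}
$$

**Proposition 1 (Dean–Majumdar law).** *We have $\mathbb P(H_{yy}\prec0)=\exp(-(\theta_y(\tau)+o(1))N^2)$. Suppose that $\tau<2\sqrt\beta$ and condition on $H_{yy}\prec0$. Then the measure giving mass $1/N$ to each eigenvalue of $-H_{yy}$ converges weakly in probability to*
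$$
\nu(du)=\frac{u+2s_0}{2\pi}\sqrt{\frac{L-u}{u}}\,du,\qquad 0<u<L:=4(t_0-s_0).
$$

This is [7, equations (47), (48) and (59)] in our scaling; see [8] for the large deviation principle.

### 3.2 Minmax optimization

We parametrize the shift by $h\in\mathbb R$ through
$$
s=\sqrt{h^2+\alpha},\quad t=\sqrt{h^2+1},\quad k=\max\{h,0\},\quad d=s-k,\quad \tau=2t-4d. \tag{5}
$$
Differentiating on each side of $0$ shows that $h\mapsto\tau$ is an increasing bijection of $\mathbb R$. The value $h=0$ corresponds to
$$
\tau_c=2-4\sqrt\alpha<2\sqrt\beta .
$$
Define
$$
\theta(\tau)=\frac{\beta^2}2\operatorname{artanh}\frac st+\alpha^2\operatorname{artanh}\frac ks-\frac12\operatorname{artanh}\frac kt
-\frac{\tau d}4\big(t^2+2td-3s^2+sk-3k^2\big). \tag{6}
$$

**Theorem 2 (Exact rate and threshold for Gaussian Hessians).** *For every $\alpha\in(0,1)$ and $\tau\in\mathbb R$,*
$$
\mathbb P(H\in\mathcal M)=\exp\big(-(\theta(\tau)+o(1))N^2\big).
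$$
*Moreover:*

*i) If $\tau<\tau_c$, then $\mathbb P(H\in\mathcal M\mid H_{yy}\prec0)\to1$.*

*ii) If $\tau>\tau_c$, then $\theta(\tau)>\theta_y(\tau)$, so this conditional probability is exponentially small in $N^2$.*

For $\tau=0$, the two cases are $\alpha<1/4$ and $\alpha>1/4$. The threshold is thus three maximizing variables per minimizing variable. In case i), about half of the eigenvalues of $H_{xx}$ are still negative, because $H_{xx}$ is independent of $H_{yy}$. The maximizer's response nevertheless makes the outer problem strictly convex.

**Example 2.** Let $\tau=0$. For $\alpha\le1/4$, we have $\theta=\frac14\beta^2\log3$. For $\alpha>1/4$, the last term of (6) vanishes and
$$
h^2=\frac{8\sqrt{4\alpha^2-\alpha+1}-4\alpha-7}{15}.
$$
Both $\alpha\to0$ and $\alpha\to1$ recover the constant $\frac14\log 3$. The table compares the rates for three solution concepts, the last being $H_{xx}\succ0$ and $H_{yy}\prec0$.

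| $\alpha$ | maximum in $y$ | local minmax | local Nash |
|---|---|---|---|
| 1/4 | 0.1545 | 0.1545 | 0.1717 |
| 1/2 | 0.0687 | 0.0805 | 0.1373 |
| 3/4 | 0.0172 | 0.1029 | 0.1717 |

To prove Theorem 2, we multiply the eigenvalue density of $H$ by $\Phi$. This halves the repulsion between eigenvalues of opposite signs, and pushes the negative ones away from zero. The corresponding energy is defined as follows. Write $\langle\mu,\tilde\mu\rangle=-\iint\log|\lambda-\tilde\lambda|\,d\mu\,d\tilde\mu$. For measures $\mu_+$ on $[0,\infty)$ and $\mu_-$ on $(-\infty,0]$, of masses $\alpha$ and $\beta$, let
$$
\mathcal E_\tau=\langle\mu_+,\mu_+\rangle+\langle\mu_-,\mu_-\rangle+\langle\mu_+,\mu_-\rangle-\alpha\!\int\!\log|\lambda|\,d\mu_-+\frac12\!\int\!(\lambda+\tau)^2d(\mu_++\mu_-),
$$
with $\mathcal E_\tau=\infty$ if the second moment is infinite.

**Proposition 2 (Minimizing measures).** *The energy $\mathcal E_\tau$ has a minimizer whose densities are $O(|\lambda|^{-1/2})$ and are supported on compact intervals $J_+\subset[0,\infty)$ and $J_-\subset(-\infty,0)$. The endpoints are continuous in $\tau$, and $0\notin J_+$ if $\tau<\tau_c$. This minimizer satisfies*
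$$
\frac12\int(\lambda+\tau)\,d(\mu_++\mu_-)=2d(d^2+ks-td). \tag{7}
$$

**Proposition 3 (Reduction to the energy).** *Let $e(\tau)=\frac12\min\mathcal E_\tau-\frac38$.*

*i) If $\tau_N\to\tau$, then $\mathbb P(W-\tau_NI\in\mathcal M)\le\exp(-(e(\tau)+o(1))N^2)$.*

*ii) There is $C=C(\alpha,\tau)$ such that, for every fixed $\eta\in[0,1]$,*
$$
\mathbb P\big(H\in\mathcal M,\ \operatorname{spec}H\subset J_-\cup(J_++\eta)\big)\ge\exp\big(-(e(\tau)+C\eta+o(1))N^2\big).
$$

Both propositions are proved in Appendix A.

*Proof of Theorem 2.* We begin with i). Here $h<0$ and $(s,t)=(s_0,t_0)$. Condition on $D:=-H_{yy}\succ0$, which does not affect $W_{xx}$ or $W_{xy}$. For every $R>0$, the Schur complement $S=H_{xx}+W_{xy}D^{-1}W_{yx}$ satisfies
$$
\lambda_{\min}(S)\ge-\tau+\min_{\|u\|=1}\max_{\|v\|=R}\big(u^\top W_{xx}u+2u^\top W_{xy}v-v^\top Dv\big). \tag{8}
$$

We use Gordon's inequality [15] in the following form. Let $X_{u,v}$ and $Y_{u,v}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb EX_{u,v}X_{\tilde u,\tilde v}\ge\mathbb EY_{u,v}Y_{\tilde u,\tilde v}$, with equality when $u=\tilde u$. Then $\min_u\max_v(X+\phi)$ stochastically dominates $\min_u\max_v(Y+\phi)$ for every continuous deterministic $\phi$.

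With independent standard Gaussians $g_0\in\mathbb R$, $g_x\in\mathbb R^p$ and $g_y\in\mathbb R^q$, take
$$
X=u^\top W_{xx}u+2u^\top W_{xy}v+g_0\sqrt{\tfrac{2+4R^2}N},\qquad
Y=\tfrac2{\sqrt N}\big(\sqrt{1+R^2}\,g_x^\top u+g_y^\top v\big).
$$
The difference of their covariances is
$$
\tfrac2N(1-u^\top\tilde u)^2+\tfrac4N(1-u^\top\tilde u)(R^2-v^\top\tilde v),
$$
so the inequality applies for each fixed $D$.

Choose
$$
\sigma=\frac{s^2}t,\qquad m=\int\frac{\nu(d\lambda)}{\lambda+\sigma},\qquad R^2=\int\frac{\nu(d\lambda)}{(\lambda+\sigma)^2},
$$
and put $v_0=(D+\sigma I)^{-1}g_y/\sqrt N$. By Proposition 1 and Chebyshev's inequality, the following limits hold in probability:
$$
\|v_0\|\to R,\qquad g_y^\top v_0/\sqrt N\to m,\qquad v_0^\top Dv_0\to m-\sigma R^2 .
$$
Use $v=Rv_0/\|v_0\|$ in the problem for $Y$. Since the term in $g_0$ tends to zero, (8) shows that, up to an error tending to zero in probability, $\lambda_{\min}(S)$ is at least
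$$
-\tau-2\sqrt{\alpha(1+R^2)}+m+\sigma R^2\ \ge\ -\tau-\frac\alpha\sigma-\sigma+m .
$$
Integrating the density of $\nu$, and using $\sqrt{1+L/\sigma}=(2t-s)/s$, gives
$$
m=\tfrac12\Big(\sigma+\tau+(2s-\sigma)\sqrt{1+L/\sigma}\Big)=\sigma+\tau+t .
$$
The lower bound is therefore $t-\alpha/\sigma=th^2/s^2>0$. This proves i).

Next we identify the rate. By Proposition 3 it equals $e(\tau)$, and by i) we have $e=\theta_y=\theta$ for $\tau<\tau_c$. The function $\min\mathcal E_\tau-\tau^2/2$ is an infimum of affine functions of $\tau$, so it is concave. The first moment of the minimizer is a supergradient, and it is continuous by (7). Hence $e$ is continuously differentiable and
$$
e'(\tau)=2d(d^2+ks-td). \tag{9}
$$

It remains to check that (6) has this derivative for $h>0$. Let a dot denote differentiation in $h$, so that $\dot s=h/s$, $\dot t=h/t$ and $\dot d=-d/s$. The three inverse hyperbolic tangents have derivatives $h/(st)$, $1/s$ and $1/t$. Substituting $\beta=t^2-s^2$, $\alpha=s^2-h^2$ and $1=t^2-h^2$, and writing $Q$ for the last parenthesis in (6), we obtain
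$$
\dot\theta=\frac{h(t^2-s^2)^2+2t(s^2-h^2)^2-s(t^2-h^2)^2}{2st}-\frac{\dot\tau dQ+\tau\dot dQ+\tau d\dot Q}4
=2d(d^2+hs-td)\,\dot\tau .
$$
After multiplication by $st$, the last equality is a polynomial identity in $h,s,t$. Thus $e=\theta$ everywhere.

Finally we prove ii), where $h>0$. Let $\psi(u)=(u+\tau/2)(3u+\tau/2)-\beta$. Then
$$
2u^3+\tau u^2=u\psi(u)-\int_0^u\psi,\qquad s_0\psi(s_0)=0,\qquad\psi(d)=h(2s-h).
$$
Since $t=2d+\tau/2$, equation (9) reads $\theta'=2dhs-2d^3-\tau d^2$. Subtracting (4) gives
$$
\theta'(\tau)-\theta_y'(\tau)=h^2d+\int_{s_0}^d\psi . \tag{10}
$$
The function $\psi$ increases on $u\ge\max\{0,-\tau/2\}$, an interval that contains both $s_0$ and $d$. Either $\psi(s_0)=0$, or $s_0=0$ and $\psi(0)\ge0$. In both cases the integral in (10) is nonnegative. Therefore $\theta-\theta_y$, which vanishes at $\tau_c$, is strictly increasing for $\tau>\tau_c$. ∎

**Remark 2 (Order of the transition).** Expanding (10) at $h=0$ gives
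$$
\theta(\tau)-\theta_y(\tau)\sim\frac{\sqrt\alpha}{24(2-\sqrt\alpha)}(\tau-\tau_c)^3\qquad\text{as }\tau\downarrow\tau_c .
$$
The transition is thus of third order. As $\alpha\to1$, the coefficient tends to $1/24$, the constant in the left tail of the GOE Tracy–Widom law.

## 4 Algorithmic consequences and examples

### 4.1 Newton's method without the instability step

The modified Newton method of [2] is
$$
z^+=z-(\nabla^2f(z)+E)^{-1}\nabla f(z),\qquad E=\operatorname{diag}(\epsilon_xI_p,-\epsilon_yI_q), \tag{11}
$$
where $z=(x,y)$. Its Local Quadratic Approximation Condition (LQAC) is $\nabla^2f+E\in\mathcal M$. Algorithm 1 of [2] starts from $\epsilon_x=\epsilon_y=0$ and increases $\epsilon_y$, then $\epsilon_x$, until the LQAC holds. If only the block condition failed for the unmodified Hessian, an instability step increases $\epsilon_x$ further.

We consider $f(z)=\frac12z^\top Hz$ with that last step omitted. Fix $M>1$. We call a measurable choice of $\epsilon_x,\epsilon_y\ge0$ an *LQAC-only rule* if:

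- it satisfies the LQAC;
- $\epsilon_y\le M\max\{\lambda_{\max}(H_{yy}),1/N\}$;
- $\epsilon_x=0$ whenever $(0,\epsilon_y)$ satisfies the LQAC.

Trying the values $0,1/N,M/N,M^2/N,\dots$ for each parameter in turn gives such a rule.

**Theorem 3 (Prevalence of spurious attractors).** *Let $H=W-\tau I$ with $\tau<\tau_c$. There is $c=c(\alpha,\tau,M)>0$ such that, for every LQAC-only rule and all large $N$,*
$$
\mathbb P\big(0\text{ is a local minmax}\ \big|\ 0\text{ is asymptotically stable for (11)}\big)\le e^{-cN^2}.
$$

In minimization, making the local quadratic model well posed already excludes nondegenerate spurious attractors [2, Theorem 1]. In this regime of minmax optimization, the same precaution leaves almost all attractors spurious.

*Proof of Theorem 3.* By Proposition 2, there is $\gamma>0$ such that, for all small $\delta>0$, the intervals $J_\pm$ for the shift $\tau+\delta$ avoid $(-\gamma,\gamma)$. Fix such a $\delta$ with $\tau+\delta<\tau_c$ and $(2M+1)\delta<\gamma$. Consider the event that $H-\delta I$ belongs to $\mathcal M$ and has no eigenvalue in $(-\gamma,\gamma)$. By Proposition 3, its probability is at least $\exp(-(\theta(\tau+\delta)+o(1))N^2)$.

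On this event $\lambda_{\max}(H_{yy})<\delta$, so $\epsilon_y\le M\delta$ for large $N$. With $\epsilon_x=0$, the matrix $H+E$ is within $(M+1)\delta$ of $H-\delta I$, and so has inertia $(p,q,0)$. The rule therefore selects $\epsilon_x=0$. The iteration is $z^+=(H+E)^{-1}Ez$, and
$$
\|(H+E)^{-1}E\|\le\frac{M\delta}{\gamma-(M+1)\delta}<1 .
$$
The origin is thus stable on this event. The conditional probability in the theorem is consequently at most $\exp(-(\theta(\tau)-\theta(\tau+\delta)+o(1))N^2)$. By (9), $\theta'=-2s^2(t-s)<0$ below $\tau_c$, which concludes the proof. ∎

### 4.2 The isotropic Gaussian landscape

Let $f$ be the smooth centered Gaussian field on $\mathbb R^p\times\mathbb R^q$ with covariance $\exp(-\|z-\tilde z\|^2/2)$. At each point the gradient is standard Gaussian and independent of the Hessian. The Hessian has the law of $\sqrt N(W-\xi I)$, where $\xi\sim\mathcal N(0,1/N)$ is independent of $W$ [12, Lemmas 2.3 and 3.1].

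**Theorem 4 (Distance to the nearest local minmax).** *The minimum $\theta_*=\min_\tau\theta(\tau)$ exists and is positive. Moreover:*

*i) The distance $\varrho_N$ from the origin to the nearest local minmax of $f$ satisfies $N^{-1}\log\varrho_N\to\theta_*$ in probability.*

*ii) With probability tending to one, $f$ has a local minimum within distance $N^{O(1)}$ of the origin.*

For $p=q$, equations (6) and (9) give $\theta_*\approx0.0639$, attained at $\tau\approx0.351$. A scalar shift of the Hessian costs only $e^{-O(N)}$ in probability and can produce a minimum, but no shift makes (1) likely. Any method that starts at the origin and takes steps of polynomial length therefore needs exponentially many steps to reach a local minmax, whatever information it has about $f$.

*Proof of Theorem 4.* If $W-\tau I\in\mathcal M$, then $\operatorname{tr}W^2\ge\min\{p,q\}\tau^2$. Since $\frac N2\operatorname{tr}W^2$ is chi-squared with $N(N+1)/2$ degrees of freedom, this has probability at most $e^{-c(\tau)N^2}$, where $c(\tau)\to\infty$ as $|\tau|\to\infty$. Hence $\theta$ attains its minimum at some $\tau_*$. The minimum is positive, because $\theta=\theta_y>0$ for $\tau\le\tau_c$ and $\theta>\theta_y\ge0$ otherwise. Combining the same tail bound with Proposition 3 i) gives
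$$
\sup_\tau\mathbb P(W-\tau I\in\mathcal M)\le\exp(-(\theta_*+o(1))N^2). \tag{12}
$$

We first bound $\varrho_N$ from below. The field is almost surely Morse. By the Kac–Rice formula [20, Chapter 6], the expected number per unit volume of equilibria with Hessian in a Borel cone $\mathcal B$ is
$$
(N/2\pi)^{N/2}\,\mathbb E\big[|\det(W-\xi I)|\,\mathbf 1\{W-\xi I\in\mathcal B\}\big].
$$
In particular, almost surely no equilibrium has a singular block $\nabla_{yy}f$, so (1) characterizes the local minmax points.

Take $\mathcal B=\mathcal M$. When $\|W-\xi I\|\le N^2$, the determinant is at most $e^{o(N^2)}$. The complementary event contributes at most $e^{-N^3}$, by Gaussian tails and Cauchy–Schwarz. By (12), the expected number of local minmax points within distance $e^{cN}$ is therefore at most $\exp((c-\theta_*+o(1))N^2)$. This tends to zero for $c<\theta_*$.

Now let $c>\theta_*$ and fix a small $\eta>0$. Let $\mathcal A_z$ be the event that $\|\nabla f(z)\|\le N^{-4}$, that $\|\nabla^2f(z)\|\le N$, and that every symmetric matrix within $\eta$ of $\nabla^2f(z)/\sqrt N$ belongs to $\mathcal M$. For large $N$, the two requirements on the Hessian hold if:

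- $W-\tau_*I\in\mathcal M$, with spectrum in $J_-\cup(J_++4\eta)$; and
- $\xi\in[\tau_*+\eta,\tau_*+2\eta]$.

Indeed, each perturbed matrix then lies between $W-(\tau_*+3\eta)I$ and $W-\tau_*I$ in the semidefinite order. The conditions on $\xi$ and on the gradient have probability $e^{-O(N\log N)}$. Proposition 3 ii) thus gives
$$
\mathbb P(\mathcal A_z)\ge\exp(-(\theta_*+4C\eta+o(1))N^2).
$$

Choose a maximal $N^2$-separated set of points in the ball of radius $e^{cN}$. It has $\exp((c+o(1))N^2)$ elements. For small $\eta$, the expected number of these points at which $\mathcal A_z$ holds tends to infinity.

The vector of distinct first and second derivatives at one point has covariance matrix $\succeq I$. Between two of the chosen points, all cross-covariances are at most $e^{-N^3}$ in absolute value. On the set where all entries are bounded by $N$, the joint density of the two vectors is therefore $1+o(1)$ times the product of their densities, uniformly. Hence
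$$
\mathbb P(\mathcal A_z\cap\mathcal A_{\tilde z})\le(1+o(1))\,\mathbb P(\mathcal A_z)^2 .
$$
By Chebyshev's inequality, some $\mathcal A_z$ occurs with probability tending to one.

It remains to produce an exact equilibrium. For unit $u$, the process $\nabla^3f(z)[u,u,u]$ has variance $15$, and it is Lipschitz in $(z,u)$ in $L^2$ with a dimension-free constant. By Dudley's bound, its expected supremum over $z$ in a unit ball is $O(\sqrt N)$. By Gaussian concentration, $\|\nabla^3f\|\le N^2$ on that ball except with probability $e^{-\Omega(N^4)}$. This bound thus holds around all the chosen points with probability tending to one.

At a point where $\mathcal A_z$ holds, $\|\nabla^2f(z)^{-1}\|\le1$ for large $N$, and the Hessian varies by at most $1/N$ on the ball of radius $N^{-3}$ around $z$. The map $\tilde z\mapsto\tilde z-\nabla^2f(z)^{-1}\nabla f(\tilde z)$ is then a contraction of this ball into itself. Its fixed point is an equilibrium with Hessian in $\mathcal M$. This proves i).

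For ii), repeat the existence argument with the positive definite cone in place of $\mathcal M$, using the event $\|W\|\le3$, $\xi\in[-5,-4]$. Now $\mathbb P(\mathcal A_z)\ge e^{-O(N\log N)}$, so a ball of polynomial radius contains enough separated points. ∎

## 5 Conclusion

We have determined how the two inertia conditions for a local minmax interact. For a given spectrum, their joint probability is governed by a product over pairs of eigenvalues. For Gaussian Hessians, it has a closed-form rate with a third-order transition, located at $q=3p$ in the centered model. These results quantify the need for the instability step of [2], and give the exact exponential scale on which local minmax points appear in an isotropic landscape.

Two questions remain open. At $\tau=\tau_c$ we know the rate, but not the limit of the conditional probability. For $\tau>\tau_c$, the positive eigenvalues accumulate at zero, so the proof of Theorem 3 does not apply and the proportion of spurious attractors is unknown.

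## Appendix A The variational problem

### A.1 Proof of Proposition 2 (minimizing measures)

Let $r=|h|$, so that $-t<-s<h\le r<s$. Consider the rational function
$$
\Lambda(w)=\frac{(w-h)(w-r)(w+s)}{(w-s)(w+t)}=w-\frac\tau2+\frac{R_1}{w-s}+\frac{R_2}{w+t},
$$
where
$$
R_1=\frac{2s(s-h)(s-r)}{s+t}>0,\qquad R_2=\frac{(t-s)(t+h)(t+r)}{s+t}>0 .
$$
We construct the minimizer from the three inverse branches of $\Lambda$.

The positions of the zeros and poles give critical points $c_1<-t$, $c_2\in(-s,h)$, $c_3\in[h,r]$ and $c_4>s$. The numerator of $\Lambda'$ has degree four, so these are all the critical points, and they are simple. Their values $\ell_i=\Lambda(c_i)$ are continuous in $h$ and satisfy
$$
\ell_1<\ell_2<0\le\ell_3<\ell_4 .
$$
The signs follow from the factorization, which also shows that $\ell_3>0$ exactly when $h<0$. The two outer inequalities hold because otherwise some value would have at least four preimages, counted with multiplicity. Set $J_-=[\ell_1,\ell_2]$ and $J_+=[\ell_3,\ell_4]$.

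The function $\Lambda$ maps $(c_3,c_4)$ bijectively onto the complement of $J_+$ in $\mathbb R\cup\{\infty\}$, and $(c_1,c_2)$ onto the complement of $J_-$. It has no nonreal critical values. The two inverses therefore extend to analytic functions $w_1$ on $\mathbb C\setminus J_+$ and $w_2$ on $\mathbb C\setminus J_-$, with
$$
w_1(\lambda)=s+R_1/\lambda+O(\lambda^{-2}),\qquad w_2(\lambda)=-t+R_2/\lambda+O(\lambda^{-2}). \tag{13}
$$
In the upper half-plane they are never real, so (13) shows that their imaginary parts are negative. On the real axis we use boundary values from above.

Let $w_0$ be the third root of $\Lambda(w)=\lambda$. For real $\lambda\notin J_+\cup J_-$, it lies in $(-\infty,c_1)$, $(c_2,c_3)$ or $(c_4,\infty)$, according as $\lambda$ is to the left of, between, or to the right of the two intervals. In the interior of either interval only one root is real. Thus $w_0=\overline{w_1}$ on $J_+$, and $w_0=\overline{w_2}$ on $J_-$.

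Vieta's formulas give
$$
w_0+w_1+w_2=\lambda+h+r-s,\qquad w_0^2+w_1^2+w_2^2=\lambda^2+\tau\lambda+2h^2+s^2. \tag{14}
$$
For $\lambda>0$ we have $w_2\in(-t,-s)$, and for $\lambda<0$ we have $w_1\in(r,s)$. The first identity therefore implies
$$
w_0+w_1>0\quad(\lambda>0),\qquad w_0+w_2<0\quad(\lambda<0). \tag{15}
$$

Define
$$
G_+(\lambda)=\frac{w_1^2-h^2}\lambda,\qquad G_-(\lambda)=\frac{w_2^2-s^2}\lambda .
$$
Since $w_2(0)=-s$, the function $G_-$ is regular at $0$. Since $w_1(0)=r$, the function $G_+$ is regular at $0$ if $h<0$, and is $O(|\lambda|^{-1/2})$ otherwise. Both vanish at infinity. By Cauchy's formula, $G_\pm(\lambda)=\int(\lambda-u)^{-1}d\mu_\pm(u)$, where $\mu_\pm$ have densities
$$
-\frac{2\operatorname{Re}w_1\operatorname{Im}w_1}{\pi\lambda}\ \text{ on }J_+,\qquad
-\frac{2\operatorname{Re}w_2\operatorname{Im}w_2}{\pi\lambda}\ \text{ on }J_- .
$$
These densities are nonnegative by (15). By (13), the masses are $s^2-h^2=\alpha$ and $t^2-s^2=\beta$, and the first moments are $2sR_1$ and $-2tR_2$. The left side of (7) is therefore $\frac\tau2(t^2-h^2)+sR_1-tR_2$. Expanding with $r=h$ and with $r=-h$ gives the right side.

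It remains to prove minimality. The first variations of $\mathcal E_\tau$ at these measures are
$$
\begin{aligned}
U_+(\lambda)&=\tfrac12(\lambda+\tau)^2-\int\log|\lambda-u|\,d(2\mu_++\mu_-)(u),&&\lambda\ge0,\\
U_-(\lambda)&=\tfrac12(\lambda+\tau)^2-\alpha\log|\lambda|-\int\log|\lambda-u|\,d(\mu_++2\mu_-)(u),&&\lambda<0 .
\end{aligned}
$$
They are continuous. The second identity in (14) gives
$$
\begin{aligned}
U_+'&=\operatorname{Re}(\lambda+\tau-2G_+-G_-)=\frac{w_0+w_1}\lambda\operatorname{Re}(w_0-w_1),\\
U_-'&=\operatorname{Re}(\lambda+\tau-\alpha/\lambda-G_+-2G_-)=\frac{w_0+w_2}\lambda\operatorname{Re}(w_0-w_2).
\end{aligned}
$$
Both fractions are positive by (15). The locations of the roots now show that, on its half-line, $U_\pm'$ is negative to the left of $J_\pm$, zero inside $J_\pm$, and positive to the right. Hence $U_\pm$ equals its minimum throughout $J_\pm$.

For any competitor $(\mu_++\zeta_+,\mu_-+\zeta_-)$ of finite energy, the change in energy is
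$$
\int U_+d\zeta_++\int U_-d\zeta_-+\tfrac12\big(\langle\zeta_+,\zeta_+\rangle+\langle\zeta_-,\zeta_-\rangle+\langle\zeta_++\zeta_-,\zeta_++\zeta_-\rangle\big).
$$
The linear terms are nonnegative by what we just proved. The quadratic terms are nonnegative because they are logarithmic energies of signed measures of total mass zero. ∎

### A.2 Proof of Proposition 3 (reduction to the energy)

We follow the usual truncation argument for logarithmic gases [8]. The eigenvalues of $H$ have density
$$
Z_N^{-1}\Delta(\lambda)\exp\Big(-\frac N4\sum_i(\lambda_i+\tau)^2\Big),\qquad \log Z_N=-\tfrac38N^2+o(N^2).
$$
On the disjoint union of $[0,\infty)$ and $(-\infty,0]$, define the symmetric kernel
$$
K(u,v)=\frac{(u+\tau)^2+(v+\tau)^2}4-
\begin{cases}\log|u-v|,&u,v\text{ on the same half-line},\\[2pt]
\frac12\log\big(|u-v|\,|\min\{u,v\}|\big),&\text{otherwise}.\end{cases}
$$
It is continuous with values in $(-\infty,\infty]$, and is at least $(u^2+v^2)/8$ minus a constant. For $\mu=\mu_++\mu_-$, we have $\mathcal E_\tau=\iint K\,d\mu\,d\mu$. By Theorem 1,
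$$
\mathbb P(H\in\mathcal M)=e^{\frac38N^2+o(N^2)}\int_{\mathbb R_+^p\times\mathbb R_-^q}\exp\Big(-\frac12\sum_{i\ne j}K(\lambda_i,\lambda_j)-\frac14\sum_i(\lambda_i+\tau)^2\Big)d\lambda . \tag{16}
$$
The same formula holds if the spectrum is restricted on both sides.

For i), let $K_N$ be the kernel for $\tau_N$. Consider any sequence of configurations along which $N^{-2}\sum_{i\ne j}K_N(\lambda_i,\lambda_j)$ is bounded above. Their empirical measures $\mu_N$ are tight. Pass to a subsequence converging to $\mu$, whose two components have masses $\alpha$ and $\beta$. For every $T>0$,
$$
\frac1{N^2}\sum_{i\ne j}K_N(\lambda_i,\lambda_j)\ge\iint\min\{K_N,T\}\,d\mu_N\,d\mu_N-\frac TN .
$$
The truncated kernels converge uniformly to the bounded continuous function $\min\{K,T\}$. Letting $N\to\infty$ and then $T\to\infty$ shows that
$$
\inf_\lambda\sum_{i\ne j}K_N(\lambda_i,\lambda_j)\ge(\min\mathcal E_\tau-o(1))N^2 .
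$$
The remaining Gaussian integral in (16) is at most $e^{O(N)}$, which proves i).

For ii), take the minimizer from Proposition 2 and translate $\mu_+$ by $\eta$. This leaves its self-energy unchanged, decreases the cross term, and increases the quadratic term by at most $O(\eta)$. Draw $p$ positive and $q$ negative coordinates independently from the two resulting measures, normalized to mass one. Their densities have compact support and at worst an inverse square-root singularity, so the product law has entropy $O(N)$. Jensen's inequality with respect to this law bounds the logarithm of the integral in (16), restricted to spectra in $J_-\cup(J_++\eta)$, from below by
$$
-\big(\tfrac12\min\mathcal E_\tau+C\eta+o(1)\big)N^2 .
$$
This proves ii). ∎
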